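# Poly-logarithmic Approximation for Length-Bounded Node Disjoint Paths with Congestion 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Maximum Node Disjoint Paths (MNDP) problem in undirected graphs when the paths must be short. An instance is an $n$-node graph with non-negative node lengths, $k$ source-sink pairs, and a common length bound $L$. Let OPT be the optimum of the multicommodity flow relaxation over paths of length at most $L$. For every $\varepsilon\in(0,1]$, we give a randomized polynomial time algorithm that routes $\Omega(\varepsilon\,\mathrm{OPT}/\mathrm{poly}\log n)$ pairs with congestion 2, on paths of length at most $(1+\varepsilon)L$. Earlier constant-congestion algorithms for MNDP, such as that of Chekuri and Ene, have ratio $\mathrm{poly}\log k$ but do not respect lengths. Under standard complexity assumptions, neither the second unit of congestion nor the slack $\varepsilon$ can be dropped.

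## 1 Introduction

An instance of MNDP is an undirected graph $G$ on $n$ nodes together with pairs $(s_1,t_1),\dots,(s_k,t_k)$. One wants to connect as many pairs as possible by node-disjoint paths. A routing has *congestion* $c$ if every node lies on at most $c$ of its paths, endpoints included. In the *length-bounded* version, each node has a length $\ell(v)\ge0$, and each path must have total length at most a given $L>0$. Edge lengths can be modeled by subdividing edges.

For edge-disjoint paths, Chuzhoy [10] obtained a poly-logarithmic approximation with constant congestion, and Chuzhoy and Li [13] reduced the congestion to 2. Chekuri and Ene [8] proved that in MNDP one can route $\Omega(\mathrm{OPT}/\mathrm{poly}\log k)$ pairs with congestion 51, where OPT is the value of the flow relaxation. An unpublished manuscript of Chekuri and Chuzhoy [7] achieves congestion 2.

These algorithms route through an embedded expander, and their paths need not resemble those of the fractional solution. Running them on the support of a sparsified flow bounds the lengths only within a poly-logarithmic factor. Randomized rounding [24] preserves the paths, but with congestion $c$ its ratio is $n^{O(1/c)}$. We show that the advantages of the two methods can be had together.

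**Theorem 1.1.** *Let $G$ be an undirected $n$-node graph with non-negative node lengths and $k$ pairs, let $L>0$, and let $\varepsilon\in(0,1]$. Let* OPT *be the value of the flow relaxation over paths of length at most $L$. There is a randomized polynomial time algorithm that, with high probability, routes $\Omega(\varepsilon\,\mathrm{OPT}/\mathrm{poly}\log n)$ pairs with congestion 2, each on a path of length at most $(1+\varepsilon)L$.*

**Corollary 1.2.** *If pair $i$ has its own bound $L_i>0$, the same holds with lengths at most $(1+\varepsilon)L_i$, at an additional loss of $O(1+\log(L_{\max}/L_{\min}))$ in the number of pairs. In particular, in unweighted undirected graphs one can route an $\varepsilon/\mathrm{poly}\log n$ fraction of the maximum number of node-disjoint shortest paths, using $(1+\varepsilon)$-approximate shortest paths with congestion 2.*

To our knowledge, no earlier algorithm for general graphs combines a poly-logarithmic ratio with constant congestion and a constant violation of the length bound. Our ratio depends on $\log n$ rather than $\log k$, and its exponent is large and unoptimized. The gain over [8, 7] is the guarantee on lengths.

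**Both relaxations are needed:** With congestion 1, MNDP has no poly-logarithmic approximation even without lengths, unless NP has randomized quasi-polynomial time algorithms [12].

For the slack, number the nodes of an acyclic digraph in topological order, and replace each arc $(i,j)$ by an undirected edge of length $j-i$. Add a pendant edge at each source so that all directed source-sink paths have length $L=n$. Every other source-sink path has length at least $n+2$. Thus the case $\varepsilon=1/n$ contains routing with congestion $c$ in acyclic digraphs. Under the same assumption, that problem is $n^{\Omega(1/c)}$-hard to approximate [11] (see [6] for acyclicity). So a polynomial dependence on $1/\varepsilon$ is unavoidable.

### 1.1 High-level Overview of Algorithm and Technical Contribution

**Sampling and repair:** We sample flow paths at a rate $p=\varepsilon/\mathrm{poly}\log n$. A given location is close to two sampled paths with probability only $p^2\,\mathrm{poly}\log n$. We cut out the crowded stretches and reconnect the paths by detours. The detours also use each node with probability only $p^2\,\mathrm{poly}\log n$, so their total length is small compared with that of the sample. The difficulty is that a long path has many crowded stretches, and all of them must be repaired within congestion 2.

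**Splitting the graph:** We contract small well-linked clusters, following Andrews [1] and Chuzhoy [10]. We show that the result can be refined to a *skeleton* whose essential nodes are highly node-connected. A random coloring then yields many subgraphs, each of which simulates the whole skeleton. This is a node analogue of the edge splitting of Rao and Zhou [25]. Its analysis uses the connector argument of Censor-Hillel, Ghaffari and Kuhn [4], and cut counting in the manner of Karger [17].

**Routing all detours:** We merge the gaps of each path along a Räcke decomposition [23, 15], so that the remaining requests are spread thinly over every cut. We route them with a variant of the cut-matching game [20], using the entropy potential of [19].

**Crossing inside clusters:** Paths cross in large clusters called *hubs*. We find a half-integral clique minor in each hub by the argument of Reed and Wood [26], and route through it with a lemma of Robertson and Seymour [27]. Kawarabayashi and Kobayashi [18] used clique minors similarly for edge congestion 2. Here the hub must also carry one arbitrary pair, which belongs to the sampled path passing through it.

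**Other Related Work:** Chalermsook et al. [5] route all demands with constant edge congestion when there is poly-logarithmic slack; this is the closest precedent for our detour step. Disjoint shortest paths with congestion 1 are NP-hard to approximate within $n^{1/2-\delta}$ for every $\delta>0$ [3]. No constant ratio is possible at constant congestion unless NP has randomized quasi-polynomial time algorithms [2]. Poly-logarithmic length slack is also typical of hop-constrained routing [14] and of network design in general graphs; see [16].

**Organization:** Section 2 collects the tools. Section 3 gives the algorithm and its analysis, assuming two structural theorems. These are proved in Sections 4 and 5.

## 2 Preliminaries and Setup

Let $w=\lceil\log_2 n\rceil$, and assume that $n$ exceeds a suitable constant. "With high probability" means with probability $1-O(n^{-10})$.

**LP relaxation:** There is a variable $f(P)\ge0$ for each $s_i$-$t_i$ path $P$ of length at most $L$. We maximize $\sum_P f(P)$ subject to $\sum_{P\ni v}f(P)\le1$ for every node $v$. Note that $\mathrm{OPT}\le n$. If $\varepsilon\,\mathrm{OPT}\le w^2$, one shortest path suffices. So we assume that $\varepsilon\ge1/n$ and $\mathrm{OPT}\ge w^2$.

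Round the lengths down to multiples of $\varepsilon L/(3n)$. The relaxation becomes a polynomial-size flow problem, with nodes indexed by the rounded length traveled so far. Solving it gives a flow of value at least OPT on paths of true length at most $(1+\varepsilon/3)L$.

**Degree reduction:** Each pair independently chooses at most one path, taking $P$ with probability $f(P)$. After repetitions we have $k'\ge\mathrm{OPT}/2$ paths with congestion $O(w)$.

Form the multigraph on the nodes of these paths in which each path has private copies of its edges. Attach a *stub* (a half-edge) at each end of each path. The maximum degree, counting stubs, is at most some $\Delta=O(w)$.

**Well-linked decomposition:** For a node set $X$, let $\delta(X)$ be the set of edges leaving $X$. The *ports* of $X$ are these edges and the stubs in $X$. Each port is located at a node of $X$, and $d(X)$ denotes the number of ports. At most $d(X)$ of our paths meet $X$.

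The set $X$ is *$\alpha$-well-linked* if, for every bipartition of $X$, the number of crossing edges is at least $\alpha$ times the smaller of the numbers of ports of $X$ on the two sides. The next lemma is standard [23, 9, 10].

**Lemma 2.1.** *Given $X$ and $0<\eta\le1/4$, we can partition $X$ in polynomial time into connected $\Omega(\eta/w^2)$-well-linked sets $C$ with $d(C)\le d(X)$, such that at most $\eta\,d(X)$ edges join different sets.*

**Proof:** Let $\theta=\eta/(4\log_2 d(X))$. Run the $O(\log n)$-approximation for sparsest cut [21] on each current set. Split the set whenever we find a cut with at most $\theta m$ edges, where $m\ge1$ is the smaller port count.

A split never creates a set with more ports, and the smaller side has at most $3/4$ as many. Hence $\sum_C d(C)\log_2d(C)$ falls by at least $0.41m-2\theta m\log_2d(X)\ge m/4$. The total number of cut edges is therefore at most $4\theta\,d(X)\log_2d(X)$. Finally, split the sets into their components. □

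Apply the lemma to the whole multigraph with $\eta=1/4$. At most $k'/2$ edges are cut, and we discard the paths that use them. We call the resulting sets *pieces*. Each piece is regarded as a separate multigraph in which all its ports are stubs. The edges of discarded paths inside a piece remain available. For some $\tau=O(w^2)$, every piece satisfies

$$d(X)\le\tau|\delta(X)|\quad\text{whenever $X$ contains at most half of the stubs.}\tag{1}$$

**Grouping technique:**

**Lemma 2.2.** *Suppose a connected graph has maximum degree at most $\Delta'$, where $\Delta'\ge2$, node weights in $[0,g]$, and total weight at least $g$. It can be partitioned in polynomial time into connected sets with weights in $[g,2\Delta'g]$.*

**Proof:** Repeatedly detach a lowest subtree of weight at least $g$ from a rooted spanning tree. Add the final remainder to an adjacent set. □

**Oblivious routing:** A *demand* $R$ gives non-negative weights to pairs of nodes. We write $R(U)$ for the weight of the pairs separated by $U$.

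**Theorem 2.3** ([23, 15])**.** *For a connected multigraph of size $\mathrm{poly}(n)$, we can compute in polynomial time a laminar family $\mathcal L$ of non-empty proper node subsets, containing all singletons, and a distribution on $x$-$y$ paths for each pair $x,y$, with the following property. Routing any demand $R$ by these distributions puts load at most $\beta\rho(R)$ on every edge, where*
$$\rho(R)=\max_{U\in\mathcal L}R(U)/|\delta(U)|\qquad\text{and}\qquad\beta=O(w^3).$$

In particular, $R(U)\le\beta\rho(R)|\delta(U)|$ for every node set $U$.

## 3 The Skeleton and the Routing Algorithm

Fix a piece $G_0$, and let $\mathcal Q$ be its surviving paths. The following theorem is the core of the paper. It does not mention lengths.

**Theorem 3.1.** *There is a constant $c_0$ with the following property. For $n^{-2}\le p\le w^{-c_0}$, a randomized polynomial time algorithm outputs $\mathcal Q'\subseteq\mathcal Q$, a node set $A$, and a path $P_Q$ with the same ends as $Q$ for each $Q\in\mathcal Q'$, such that:*

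- *the paths $P_Q$ have congestion 2, and $V(P_Q)\subseteq V(Q)\cup A$;*
- *$\Pr[Q\in\mathcal Q']\ge p/3$ for every $Q\in\mathcal Q$;*
- *$\Pr[v\in A]\le p^2w^{c_0}$ for every node $v$.*

We use the parameters
$$r=w^{11},\quad\lambda=w^{70},\quad a=w^{180},\quad d_0=w^{280},\quad B=d_0^7,\quad D=B^{50}.$$
Let $\alpha=\Omega(w^{-182})$ be the well-linkedness given by Lemma 2.1 for $\eta=1/(2a)$. Put
$$g=\lceil8\Delta/\alpha\rceil,\qquad d_1=2\Delta g=O(w^{184}),\qquad M=\lfloor D/(\tau d_1)\rfloor\ge D/B.$$
All exponents written $O(1)$ are absolute constants. We choose $c_0$ last, large in terms of them.

Suppose $G_0$ has fewer than $D^{10}$ stubs. Sample each path with probability $p$, output the sample if it consists of one path, and take $A=\emptyset$. This satisfies the theorem, so from now on $G_0$ has at least $D^{10}$ stubs.

### 3.1 Clusters, hubs and the skeleton

A *cluster* is a connected $\alpha$-well-linked set $C$ with $d(C)\le D$. It is a *hub* if $d(C)\ge d_0$. The *capacity* of a hub is $\kappa(C)=\lfloor(d(C)/w^{186})^{1/7}\rfloor\ge w^{13}$.

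**Theorem 3.2.** *A hub $C$ can be partitioned in polynomial time into connected sets, called* spokes*, each containing between $g$ and $d_1$ ports of $C$, with the following property. Take at most $\kappa(C)$ pairs of nodes of $C$ such that no spoke contains nodes of two different pairs, and take one additional arbitrary pair. All these pairs can be routed in $G_0[C]$ with congestion 2 in polynomial time.*

Given a partition of $G_0$ into clusters, the *cells* are the non-hub clusters and the spokes. The *skeleton* $J$ is a multigraph with one node for each cell and one *center* for each hub. Each edge of $G_0$ between different clusters gives an edge between the corresponding cells. Each center is joined to the spokes of its hub.

The *main node* of a cluster is its center if it is a hub, and its cell otherwise. The skeleton is connected and has at most $2n$ nodes. Cells have degree at most $d_0$, and centers have degree at most $D$. Below, $\mathcal L$ and $\rho$ refer to Theorem 2.3 applied to $J$.

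**Theorem 3.3.** *In randomized polynomial time we can compute a partition into clusters, its skeleton $J$, a set of nodes of $J$ called* anchors*, a coloring of the cells with $r$ colors, and subgraphs $\Gamma_1,\dots,\Gamma_r$ of $J$, such that with high probability:*

1. *If $U\in\mathcal L$ and $|\delta_J(U)|\le M$, then $U$ or its complement has at most $B|\delta_J(U)|$ nodes.*
2. *Each $\Gamma_t$ is connected, has at least $M$ nodes, and consists of all centers and some cells of color $t$.*
3. *Every node of $J$ is within distance 5 of an anchor in $\Gamma_t$. Every anchor lies in $\Gamma_t$ or has a neighbor in it.*
4. *For $x,y\in V(\Gamma_t)$ we have a distribution on $x$-$y$ paths that use only centers and cells of color $t$. These distributions route any demand $R$ on $V(\Gamma_t)$ with edge loads at most $B\rho(R)$.*

We fix an outcome with these properties. By Lemma 2.2, partition each $\Gamma_t$ into connected *territories* having between $M$ and $2DM$ nodes.

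For each cluster $C$, define a set $N(C)\subseteq V(J)$ in three steps. Start with the ball of radius 6 about the main node of $C$. Add every territory, of any color, that meets this ball. Then add all nodes of every hub that has been met.

The set $N(C)$ is connected and has between 2 and $D^{O(1)}$ nodes. Each node of $J$ lies in at most $D^{O(1)}$ such sets. The sets of adjacent clusters intersect.

### 3.2 Sampling paths and forming requests

Sample each path of $\mathcal Q$ independently with probability $p$. A cluster $C$ is *crowded* if at least two sampled paths visit clusters $C'$ with $N(C')\cap N(C)\ne\emptyset$. At most $D^{O(1)}$ paths of $\mathcal Q$ visit such clusters, so
$$\Pr[C\text{ is crowded}]\le p^2D^{O(1)}.\tag{2}$$
Given that one particular path is sampled, this probability is at most $pD^{O(1)}$.

We *keep* a sampled path if its first and last clusters are uncrowded. Each path is kept with probability at least $p/2$.

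Let $C_1,C_2,\dots$ be the sequence of clusters visited by a kept path. For each maximal run $C_{i+1},\dots,C_{j-1}$ of crowded clusters, create a *request* $(i,j)$. Its *ends* are $C_i$ and $C_j$, and its *region* is $N(C_i)\cup N(C_j)$. A set $U$ *splits* another set if it contains some but not all of its elements. The *footprint* of a request consists of the sets $U\in\mathcal L$ that split its region.

Suppose two requests $(i,j)$ and $(i',j')$ of the same path, with $j\le i'$, have intersecting footprints. Replace them, and all requests between them, by $(i,j')$. Repeat this as long as possible. Let $n_U$ be the number of final requests whose footprint contains $U$.

**Lemma 3.4.** *The final requests have disjoint regions. For $U\in\mathcal L$ we have $\mathbb E[n_U]\le p^2D^{O(1)}|\delta_J(U)|$. With high probability, $n_U\le O(w)+pD^{O(1)}|\delta_J(U)|$ for all $U\in\mathcal L$.*

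**Proof:** The ends of a request are uncrowded, so requests of different paths have disjoint regions. If two regions of the same path shared a node $x$, both footprints would contain $\{x\}$.

We claim that a merge adds no new set to the union of the footprints of a path. Suppose $U\in\mathcal L$ splits both regions $Y$ and $Y'$, and $U'\in\mathcal L$ splits $Y\cup Y'$ but neither region. Then $U'$ contains one region and misses the other. So $U$ and $U'$ intersect and neither contains the other, which contradicts laminarity. This proves the claim.

A path contributes at most 1 to $n_U$. If it contributes, then $U$ is in the footprint of one of its initial requests $(i,j)$. Consecutive sets $N(C_l)$ intersect, so $U$ splits $N(C_l)$ for some $i\le l\le j$. This cluster $C_l$ is crowded or adjacent to a crowded cluster.

If $U$ splits the connected set $N(C)$, then $N(C)$ contains both ends of an edge of $\delta_J(U)$. There are thus at most $D^{O(1)}|\delta_J(U)|$ such clusters $C$, each visited by at most $D$ paths. The expectation bound follows from (2). Moreover, $n_U$ is at most the number of sampled paths in a fixed family of size $D^{O(1)}|\delta_J(U)|$. The Chernoff bound gives the last assertion. □

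### 3.3 Routing the requests

Divide the colors into *phases*. Each phase has one *switch color* and $\gamma=\Theta(w^2)$ *working colors*.

Consider a phase with switch color $s$. For each end $C$ of each request, choose an anchor of $\Gamma_s$ within distance 5 of the main node of $C$. We call it a *token*. It lies in $N(C)$.

For each working color $t$ of the phase, we join the two tokens of every request by a *support path*, as follows.

1. From each token, move to a node of $\Gamma_t$ at distance at most 1.
2. Move within the territory of that node to a uniformly random node of the territory.
3. Join the two random nodes by a *middle path*, drawn as in Theorem 3.3(4).

All random choices are independent. Everything but the middle path lies in the region of the request.

Shortcut the resulting walk from its first to its last node in each hub, going through the center, and remove cycles. A support path then contains at most two spokes of any hub. Its internal nodes are centers or cells of color $t$.

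Call a cluster *active* if one of its nodes lies on a support path or in the region of a request.

**Lemma 3.5.** *Each cluster is active with probability at most $p^2D^{O(1)}$. With high probability, each cell lies on at most $K=O(w)$ support paths of any one working color, and each hub $C$ has at most $\kappa(C)$ spokes on support paths in total.*

**Proof:** Given the sample, let $R_t$ be the sum over the requests of the joint distribution of the two random nodes in color $t$. Then $R_t(U)\le n_U$ for $U\in\mathcal L$. By Lemma 3.4, the demand $\mathbb E[R_t]$ satisfies $\rho(\mathbb E[R_t])\le p^2D^{O(1)}$.

Loads are linear in the demand. So the expected number of middle paths on any edge of $J$ is at most $p^2D^{O(1)}$. The nodes of a cluster $C$ are incident with at most $2d(C)$ edges. Also, an end of a request is adjacent to a crowded cluster, so (2) bounds the probability that a given cluster meets a region. This proves the first assertion.

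Now fix a sample satisfying the last bound of Lemma 3.4, and let $U\in\mathcal L$.

- If $|\delta_J(U)|>M$, then $R_t(U)/|\delta_J(U)|\le O(w)/M+pD^{O(1)}$.
- If $|\delta_J(U)|\le M$, we use the fact that each node carries demand at most $2/M$, because regions are disjoint and territories are large. Theorem 3.3(1) gives $R_t(U)/|\delta_J(U)|\le2B/M$.

Hence $\rho(R_t)\le B^3/D$, and each edge is on at most $B^4/D$ middle paths of color $t$ in expectation.

Each cell and each hub meets at most one region. By the Chernoff bound, with high probability each cell is on $O(w)$ support paths of color $t$, and each hub $C$ is met by $O(w+d(C)B^4/D)$ of them. The number of spokes of $C$ used over all colors is therefore $O(rw+r\,d(C)B^4/D)$.

If $d(C)\le D/B^4$, this number is $O(w^{12})\le\kappa(C)$. Otherwise $d(C)>B^{46}$, and it is $O(rB^4)\le B^5\le\kappa(C)$. □

**Lemma 3.6.** *Suppose the bound $K$ of Lemma 3.5 holds. In polynomial time we can find, for every request, a path in $J$ that joins its two tokens in some phase. These paths use only nodes of support paths, and no two share a cell.*

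**Proof:** We process the phases in order. A request whose two tokens coincide is routed by a one-node path. Let $m$ requests remain. Their $2m$ tokens are distinct nodes.

We build a multigraph $\mathcal X$ on the tokens by adding one matching for each working color. Each edge of $\mathcal X$ is represented by a path of $J$. Let $h=\Theta(\gamma Kw)$, with a sufficiently large constant.

At each step, greedily choose a maximal family of node-disjoint paths of $\mathcal X$, each having at most $h$ nodes and joining the tokens of a request. If it has at least $m/(64h\gamma K)$ paths, route these requests and end the phase.

Otherwise let $F$ be the set of tokens on these paths. At most $\gamma|F|\le m/(64K)$ edges meet $F$. By region growing [21], partition $\mathcal X-F$ into parts of diameter less than $h$, cutting $O(\gamma mw/h)\le m/(64K)$ edges. Make each token of $F$ a part by itself.

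By maximality, no request has both tokens in one part. A greedy bipartition of the parts gives a set $Y$ of tokens that splits at least $m/2$ requests. At most $m/(32K)$ edges of $\mathcal X$ leave $Y$.

Take the next working color. Send $1/K$ units along the support path of each split request, starting from its token in $Y$. This flow respects unit capacities on cells and unit supplies and demands at tokens. By integrality of single-commodity flow, these support paths contain at least $m/(2K)$ cell-disjoint paths that match tokens in $Y$ to tokens outside $Y$. Add this matching to $\mathcal X$.

To bound the number of steps, give each token a probability distribution on the tokens, initially concentrated on itself. Whenever an edge is added, replace the distributions at its two ends by their average.

For the current set $Y$, the *leakage* of a token is the mass that its distribution puts on the other side of $Y$. Replay the earlier steps. An edge within one side preserves the total leakage, and a crossing edge increases it by at most 1. So before the new matching is added, at most $m/(8K)$ tokens have leakage above $1/4$.

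Thus at least $m/(4K)$ new edges join distributions at total variation distance at least $1/2$. By Pinsker's inequality, each of them increases the sum of the entropies by an absolute constant. No edge decreases this sum, which is at most $2m\log_2(2m)$. The phase therefore ends within $O(Kw)$ steps, and we choose $\gamma$ larger than this bound.

Node-disjoint paths of $\mathcal X$ yield cell-disjoint paths of $J$. Indeed, the representing paths of one color are cell-disjoint, and those of different colors share only tokens and centers. Different phases use different colors.

Each phase routes an $\Omega(w^{-7})$ fraction of the remaining requests, and there are at most $2n$ requests. So $O(w^8)$ phases suffice, and they need $O(w^{10})\le r$ colors. □

**Proof of Theorem 3.1:** Let $\mathcal Q'$ be the set of kept paths, and let $A$ be the union of the active clusters. If any step fails to produce its stated output, return $\mathcal Q'=A=\emptyset$. The failure probabilities total $O(n^{-10})$, so the two probability bounds follow from Section 3.2 and Lemma 3.5. It remains to construct the paths.

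Let $(i,j)$ be a request of a kept path $Q$. Replace the part of $Q$ between its $i$th and $j$th cluster visits by a route through $J$. This route goes from $C_i$ to its token by at most five edges, follows the path from Lemma 3.6, and returns from the other token to $C_j$ by at most five edges. All clusters on the route are active. We obtain a sequence of inter-cluster edges of $G_0$, with a cluster visit between consecutive edges.

Say that $Q$ *owns* a cluster if the nodes of that cluster lie in $N(C)$ for some uncrowded cluster $C$ visited by $Q$. Each cluster has at most one owner. A visit of $Q$ to a cluster that it does not own lies on a path from Lemma 3.6. It enters and leaves through cells of that path.

Scan the sequence for $Q$ from its start. On reaching an active cluster, jump to the last exit from that cluster. Each kept path now asks for at most one connection inside each active cluster. We supply all connections as follows.

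- An inactive cluster is visited only by its owner, which follows its original path.
- An active non-hub cluster is a single cell. It is visited by at most its owner and one other path. It is connected, so we can join both pairs.
- In an active hub $C$, different non-owners enter and leave through different spokes. By Lemma 3.5 there are at most $\kappa(C)$ non-owners. Theorem 3.2 routes their pairs together with that of the owner.

This gives walks with congestion 2, and the walk for $Q$ lies in $V(Q)\cup A$. Removing cycles gives the paths $P_Q$. □

**Proof of Theorem 1.1:** Apply Theorem 3.1 to every piece with $p=\varepsilon/(96w^{c_0})$, and let $A$ be the union of the resulting sets. At least $pk'/6$ pairs are routed in expectation.

The nodes of the pieces have total length at most $2k'L$. Hence $\mathbb E[\ell(A)]\le2k'Lp^2w^{c_0}$. Discard each routed path whose nodes in $A$ have total length more than $\varepsilon L/2$. Since the congestion is 2, at most $4\ell(A)/(\varepsilon L)$ paths are discarded. In expectation this is at most $pk'/12$.

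Every remaining path has length at most $(1+\varepsilon/3)L+\varepsilon L/2\le(1+\varepsilon)L$. Their expected number is at least $pk'/12$, and their number never exceeds $k'$. So at least $pk'/24$ remain with probability at least $p/24$. Polynomially many repetitions complete the proof. □

**Proof of Corollary 1.2:** Group the pairs so that the bounds within a group differ by a factor of at most 2. Solve the relaxation for each group with the individual bounds, and take the best group. Apply the preceding proof with $\varepsilon/2$ in place of $\varepsilon$, and with $L$ equal to the largest bound in the group. Pair $i$ gets length at most $(1+\varepsilon/6)L_i+\varepsilon L/4\le(1+\varepsilon)L_i$. □

## 4 Proof of Theorem 3.3 on the skeleton

### 4.1 Choosing the clusters

Call a non-hub cluster $C$ *tiny* if $d(C)<a$. By (1), every other non-hub cluster has at least $a/\tau$ outgoing edges. It is *dependent* if at least $a/(2\tau)$ of them go to hubs, and *free* otherwise. A free cluster thus has at least $a/(2\tau)$ edges to non-hubs. The anchors are the centers and the free cells.

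Let each dependent cell spread one unit evenly over its edges to spokes. A spoke receives at most $\mu=\lceil2\tau d_1/a\rceil=O(w^6)$ units. By integrality, we can assign each dependent cell to an adjacent spoke so that no spoke receives more than $\mu$ cells.

**Lemma 4.1.** *In polynomial time we can find a partition into clusters that satisfies Theorem 3.3(1) and also the following.*

*(i) No two tiny cells are adjacent.*

*(ii) No set of fewer than $\lambda$ cells separates two anchors outside that set.*

**Proof:** Start with singleton clusters. For a union $X$ of clusters, let $e(X)$ count the edges inside $X$ that join different clusters. Call $X$ *reducible* if $d(X)\le D$ and $e(X)>d(X)/(2a)$. Applying Lemma 2.1 to a reducible set decreases the number of inter-cluster edges. The three properties can be checked in polynomial time, so it suffices to obtain a reducible set from any violation.

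If (i) fails, the union of the two tiny clusters is reducible.

Suppose a set $Z$ of cells violates (ii). Partition $V(J)\setminus Z$ into $U_1$ and $U_2$, each containing an anchor, with no edge between them. Let $X_i$ be the union of the clusters whose main node is in $U_i$. We may assume that $X_1$ has at most half of the stubs.

Every spoke of a hub in $X_i$ lies in $U_i\cup Z$. Hence every edge leaving $X_1$ has an end in a cell of $Z$, and (1) gives $d(X_1)\le\tau\lambda d_0$. Let $X$ be the union of $X_1$ and the non-hub clusters in $Z$. Then $d(X)\le2\tau\lambda d_0\le D$.

An edge from $X_1$ that leaves $X$ has an end in a spoke of $Z$. Consider the anchor in $U_1$. If it is free, its edges to non-hubs stay in $X$. If it is a center, at least $d_0/\tau-\lambda d_1\ge a$ of the edges leaving its hub stay in $X$. In both cases
$$e(X)\ge a/(2\tau)=\Omega(w^{178}),\qquad d(X)/(2a)=O(w^{172}).$$
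So $X$ is reducible.

Finally, let $U\in\mathcal L$ with $x=|\delta_J(U)|\le M$. Let $X$ be the union of the clusters whose main node is in $U$. Complementing $U$ if necessary, assume that $X$ has at most half of the stubs.

An edge leaving $X$ either belongs to $\delta_J(U)$ or is incident with a spoke that $U$ separates from its center. Thus $|\delta(X)|\le d_1x$, and $d(X)\le\tau d_1x\le D$.

If $X$ is not reducible, then $\sum_{C\subseteq X}d(C)=d(X)+2e(X)\le2d(X)$. A cluster $C$ has at most $2d(C)$ nodes in $J$, and $U$ contains at most $x$ spokes of hubs outside $X$. Therefore $|U|\le5\tau d_1x\le Bx$. □

There are at least $D^9$ clusters. If there is no hub, then every non-tiny cluster is free, and by (i) there are more than $\lambda$ of them. So $J$ has a center or more than $\lambda$ anchors.

### 4.2 Connecting each color

Give each cell an independent uniformly random color and one of $\Lambda=w+3$ *layers*. Put $q=1/(r\Lambda)=\Omega(w^{-12})$.

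Fix a color $t$. Let $J_i$ be the subgraph induced by the centers and the cells of color $t$ in layers at most $i$. Given $J_i$, each other cell enters $J_{i+1}$ independently with probability at least $q$.

Define the *handle* of a non-tiny node $x$ as follows. It is empty if $x$ is a center, and it is $\{x\}$ if $x$ is a spoke or a free cell. For a dependent cell it consists of $x$ and its assigned spoke.

We twice use the following observation. Take $\lambda$ sets of at most five cells outside $J_i$, with each cell in at most $\mu+1$ of the sets. At least $\lambda/(5\mu+5)$ of the sets are pairwise disjoint. So one of them lies in $J_{i+1}$, except with probability
$$\exp\big(-\lambda q^5/(5\mu+5)\big)=\exp(-\Omega(w^4)).$$

**The first layer:** Let $v$ be a free cell. Any set of fewer than $\lambda$ cells misses some anchor other than $v$. By (ii) and Menger's theorem, there are $\lambda$ paths from $v$ to other anchors that share no cell except $v$.

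On each path, take the handle of the first non-tiny node after $v$, together with the tiny cell preceding it, if there is one. By (i), these sets have at most three cells, and the observation applies with $i=0$. Thus, with high probability, every free cell is adjacent to a component of $J_1$ containing an anchor within distance 4 of that cell.

**Merging components:** A component of $J_i$ is *live* if it contains an anchor of $J_1$. Adding the handle of any non-tiny node $x$ to $J_i$ connects $x$ to a live component. Label $x$ with such a component, using its own if $x$ already lies in a live one.

Let $H$ and $H'$ be distinct live components. By (ii), there are $\lambda$ paths from an anchor of $H$ to an anchor of $H'$ that share no internal cell. Each path has consecutive non-tiny nodes $x,y$ such that $x$ is labeled $H$ and $y$ is not.

Take their handles and the tiny cell between them, if any, and omit the cells already in $J_i$. If this set enters $J_{i+1}$, then $H$ merges with another live component. The observation applies again. With high probability, the number of live components at least halves in every layer until only one is left.

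Let $\Gamma_t$ be the unique live component of $J_{\Lambda-1}$. It contains all centers, and each free cell lies in it or is adjacent to it. Every node is within distance 3 of $\Gamma_t$ and within distance 5 of an anchor in it. In particular $|V(\Gamma_t)|\ge D^9/D^4\ge M$. This proves parts 2 and 3 of Theorem 3.3.

### 4.3 Preserving cuts

Let $\Gamma_t^+$ be the component of $J_\Lambda$ containing $\Gamma_t$. Let $\varphi$ map each node of $J$ to a nearest node of $\Gamma_t$.

**Lemma 4.2.** *With high probability, every $S\subseteq V(\Gamma_t^+)$ satisfies $|\delta_J(\varphi^{-1}(S))|\le d_0^6\,|\delta_{\Gamma_t^+}(S)|$.*

**Proof:** Condition on $J_{\Lambda-1}$. For each edge $xy$ of $J$, form a walk from $\varphi(x)$ to $\varphi(y)$ out of this edge and two shortest paths. The walk has at most six internal nodes, all of them cells. Cells have degree at most $d_0$, so each walk shares cells with $O(d_0^5)$ others.

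Fix a spanning tree of $\Gamma_t$. Consider a bipartition of $V(\Gamma_t)$ that cuts $j\ge1$ tree edges. There are at most $(2n)^j$ such bipartitions. Let $b$ be the number of edges $xy$ for which it separates $\varphi(x)$ from $\varphi(y)$.

Among the corresponding walks, choose $b'=\Omega(b/d_0^5)$ that share no cell. They are edge-disjoint, because every edge of $J$ has a cell as an end. Each lies in $\Gamma_t^+$ independently with probability at least $q^6$.

Let $c_1$ be a large constant. If $b'q^6\ge c_1jw$, then with probability at least $1-n^{-20j}$, at least $b'q^6/2$ of these walks lie in $\Gamma_t^+$. Each of them crosses every set $S$ that induces the bipartition. Otherwise the $j$ tree edges cross $S$, and $j>b'q^6/(c_1w)$.

In both cases $|\delta_{\Gamma_t^+}(S)|\ge b/d_0^6$. A union bound finishes the proof. □

Let $R$ be a demand on $V(\Gamma_t)$. Since $\varphi$ fixes these nodes, every $S\subseteq V(\Gamma_t^+)$ satisfies
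$$R(S)=R(\varphi^{-1}(S))\le\beta\rho(R)\,d_0^6\,|\delta_{\Gamma_t^+}(S)|.$$
Theorem 2.3, applied to $\Gamma_t^+$, therefore routes $R$ with loads at most $\beta^2d_0^6\rho(R)\le B\rho(R)$. This proves part 4 and completes the proof of Theorem 3.3. □

## 5 Proof of Theorem 3.2 on routing in hubs

A *separation* of a graph is a pair $(X,Y)$ of node sets that cover it, with no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$. We need two known lemmas, whose proofs we recall to show that they are algorithmic.

**Lemma 5.1** (after Mader [22])**.** *In a simple graph with $|E|\ge3\omega^2|V|>0$, a $K_\omega$ minor can be found in polynomial time.*

**Proof:** Delete edges, delete isolated nodes and contract edges as long as the inequality is preserved. At the end equality holds, and every edge is in at least $3\omega^2$ triangles. So some neighborhood induces a graph with at most $6\omega^2$ nodes and minimum degree at least $3\omega^2$.

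Among any three of its nodes, two have at least $\omega^2$ common neighbors. The pairs with fewer common neighbors thus form a triangle-free graph on more than $\omega^2$ nodes. A large neighborhood or the greedy algorithm gives an independent set of size $\omega$ in that graph. Join each pair of these $\omega$ nodes through a different common neighbor outside the set. □

**Lemma 5.2** (Robertson and Seymour [27])**.** *Let $Z$ be a set of $z$ nodes of a graph $F$. Let $H_1,\dots,H_\omega$, with $\omega\ge2z$, be the branch sets of a clique minor in the graph obtained from $F$ by making $Z$ a clique. Suppose no separation $(X,Y)$ of $F$ of order less than $z$ has $Z\subseteq X$ and some $H_i\subseteq Y\setminus X$. Then, for any partition of $Z$, we can find in polynomial time disjoint connected subgraphs of $F$, one containing each class.*

**Proof:** Consider an edge that neither lies inside $Z$ nor joins two different branch sets. If contracting it preserves the hypothesis, recurse.

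Otherwise, undoing the contraction gives a separation $(X,Y)$ of order exactly $z$ with $Z\subseteq X$, some $H_i\subseteq Y\setminus X$, and $Y\ne V(F)$. By Menger's theorem, $Z$ is linked to $X\cap Y$ in $F[X]$. The hypothesis holds for $F[Y]$, the set $X\cap Y$ and the sets $H_j\cap Y$, so we recurse there.

If there is no such edge, the branch sets that miss $Z$ are single nodes, and they form a clique of size at least $z$. Link $Z$ to this clique by Menger's theorem, and use its edges to connect each class. □

### 5.1 Spokes and a clique minor

Write $C$ also for the graph $G_0[C]$, and put $\kappa=\kappa(C)$, $\omega=20\kappa$ and $m=2\omega^6$. By the definition of $\kappa$, we have $d(C)\ge8\Delta^2g\omega^7$.

Weight each node by its number of ports. Lemma 2.2, with threshold $2\Delta gm$, partitions $C$ into at least $\omega$ connected *groups*. Apply the lemma again in each group with threshold $g$. The resulting sets are the spokes, and each group contains at least $m$ of them.

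Consider a separation $(X,Y)$ of $C$ of order $s$. At most $\Delta s$ edges join $X$ to $Y\setminus X$, and $X\cap Y$ has at most $\Delta s$ ports. By well-linkedness, one of $X,Y$ has at most $2\Delta s/\alpha\le gs/4$ ports. We call such a side *light*. Since spokes are connected,

$$\text{a light side contains at most } s/4 \text{ spokes and meets at most } 5s/4.\tag{3}$$

Let $C^{(2)}$ have two copies $(x,1),(x,2)$ of each node $x\in C$. Two distinct nodes are adjacent if their projections to $C$ are equal or adjacent. Disjoint paths of $C^{(2)}$ project to walks with congestion 2.

**Lemma 5.3.** *In polynomial time we can find a $K_\omega$ minor in $C^{(2)}$ such that a light side of any separation of $C$ of order $s$ meets the projections of at most $9s/2$ branch sets.*

**Proof:** Choose $\omega$ groups, and $m$ spokes in each. Any two of these groups are joined by a *linkage* of $m$ disjoint paths that start in distinct chosen spokes of the first and end in distinct chosen spokes of the second. Indeed, attach a new node to each chosen spoke of the two groups. If the linkage does not exist, Menger's theorem gives a separation of some order $s$ with more than $s$ spokes contained in each side. This contradicts (3).

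Suppose that for some two linkages, at least $6\omega^2m$ pairs of paths intersect. Lemma 5.1 gives a $K_\omega$ minor in their bipartite intersection graph. Place one linkage in each copy of $C$ to obtain a minor in $C^{(2)}$. As the *root* of a branch set, take the starting node of one of its paths.

Otherwise choose one path uniformly from each linkage. The expected number of intersecting pairs is at most $(\omega^4/8)(6\omega^2/m)<1$. The method of conditional expectations finds a disjoint choice. Put the groups in the first copy and the chosen paths in the second, adding each path to the group where it starts. This is again a $K_\omega$ minor. As the root of a branch set, take any node of its group.

In both cases a spoke contains at most two roots. By (3), a light side contains at most $5s/2$ roots. A projection that meets this side but has its root outside must meet the separator. At most $2s$ projections do so. □

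### 5.2 Routing the pairs

Let $(u,v)$ be the additional pair, and call the other pairs *ordinary*. Place the nodes of the ordinary pairs in the first copy of $C$, and place $u,v$ in the second. This gives a set $T$ of at most $2\kappa+2\le\omega/5$ terminals in $C^{(2)}$.

Among the separations $(X,Y)$ of $C^{(2)}$ with $T\subseteq X$ and some branch set in $Y\setminus X$, compute one of minimum order. The set $Z=X\cap Y$ has at most $|T|$ nodes. By minimality, Lemma 5.2 applies to $C^{(2)}[Y]$, the set $Z$, and the branch sets intersected with $Y$.

**Claim 5.4.** *We can find disjoint paths in $C^{(2)}$ such that each pair is either joined by one path, or has two paths leading from its terminals to $Y$.*

**Proof:** Let $Y_0=\{x\in C:(x,2)\in Y\}$. Every branch set equals or is adjacent to the one in $Y\setminus X$. Hence $Y_0$ meets the projections of all $\omega$ branch sets.

For $S\subseteq C$, let $\mathrm{cl}(S)$ be the set of nodes from which every path to $Y_0$ meets $S$. It is one side of a separation with separator $S$, and the other side contains $Y_0$. If $|S|\le\omega/5$, that other side is not light, by Lemma 5.3. So (3) gives

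$$\mathrm{cl}(S)\text{ contains at most }|S|/4\text{ spokes whenever }|S|\le\omega/5.\tag{4}$$

Call a spoke *open* if it contains one node of an ordinary pair and the other node lies in a different spoke. We first construct disjoint paths in $C$, in one of two ways.

*Case 1: no node $x$ has $u,v\in\mathrm{cl}(\{x\})$.* Regard $u$, $v$ and the open spokes as sources. For $|S|\le\omega/5$, at most $\lfloor|S|/4\rfloor+\min(|S|,2)\le|S|$ sources are contained in $\mathrm{cl}(S)$. By Menger's theorem, there are disjoint paths to $Y_0$ from $u$, from $v$, and from some node of each open spoke.

*Case 2: some node $x$ has $u,v\in\mathrm{cl}(\{x\})$.* This set is connected, and we join $u$ to $v$ inside it. We claim that $C-\mathrm{cl}(\{x\})$ has disjoint paths to $Y_0$, one from each open spoke. If not, some set $S$ with $|S|<2\kappa$ separates more than $|S|$ open spokes from $Y_0$ in that graph. These spokes lie in $\mathrm{cl}(S\cup\{x\})$, contrary to (4).

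Place all the paths just found in the second copy. In the first copy of each open spoke, connect its terminal to the start of its path, and then step to the second copy. If an ordinary pair lies in a single spoke, join it in the first copy of that spoke. Different ordinary pairs use different spokes, so all the resulting paths are disjoint. □

Keep every path of Claim 5.4 that joins a pair and avoids $Y$. For each remaining pair, follow its path or paths from both terminals until they first reach $Y$. They stop at one or two nodes of $Z$, and these nodes form a class. Make every other node of $Z$ a singleton class.

Lemma 5.2 connects the classes by disjoint subgraphs inside $Y$. All pairs are now joined disjointly in $C^{(2)}$, and projection to $C$ gives congestion 2. This completes the proof of Theorem 3.2. □

## References

[1] M. Andrews. Approximation algorithms for the edge-disjoint paths problem via Raecke decompositions. In *Proc. of IEEE FOCS*, 2010.

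[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5), 2010.

[3] M. Bentert, F. V. Fomin, and P. A. Golovach. Tight approximation and kernelization bounds for vertex-disjoint shortest paths. arXiv:2402.15348, 2024.

[4] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *Proc. of ACM-SIAM SODA*, 2014.

[5] P. Chalermsook, J. Chuzhoy, A. Ene, and S. Li. Approximation algorithms and hardness of integral concurrent flow. In *Proc. of ACM STOC*, 2012.

[6] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. arXiv:1408.0828, 2014.

[7] C. Chekuri and J. Chuzhoy. Half-integral all-or-nothing flow. Unpublished manuscript.

[8] C. Chekuri and A. Ene. Poly-logarithmic approximation for maximum node disjoint paths with constant congestion. In *Proc. of ACM-SIAM SODA*, 2013.

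[9] C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In *Proc. of ACM STOC*, 2005.

[10] J. Chuzhoy. Routing in undirected graphs with constant congestion. In *Proc. of ACM STOC*, 2012.

[11] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proc. of ACM STOC*, 2007.

[12] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. In *Proc. of ACM STOC*, 2018.

[13] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. In *Proc. of IEEE FOCS*, 2012.

[14] M. Ghaffari, B. Haeupler, and G. Zuzic. Hop-constrained oblivious routing. In *Proc. of ACM STOC*, 2021.

[15] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. of ACM SPAA*, 2003.

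[16] D. E. Hershkowitz, R. Z. Huang, R. Jain, and M. Korimilli. A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201, 2026.

[17] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2), 1999.

[18] K. Kawarabayashi and Y. Kobayashi. Breaking $O(n^{1/2})$-approximation algorithms for the edge-disjoint paths problem with congestion two. In *Proc. of ACM STOC*, 2011.

[19] R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

[20] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56(4), 2009.

[21] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

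[22] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 1967.

[23] H. Räcke. Minimizing congestion in general networks. In *Proc. of IEEE FOCS*, 2002.

[24] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

[25] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM Journal on Computing*, 39(5), 2010.

[26] B. A. Reed and D. R. Wood. Polynomial treewidth forces a large grid-like-minor. *European Journal of Combinatorics*, 33(3), 2012.

[27] N. Robertson and P. D. Seymour. Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63(1), 1995.
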